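\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\sign}{sign}

\title{Hardness of Approximation of Low-Rank Regularized Convex-Non-Convex
Problems for Image Completion and Segmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work studies the worst-case complexity of minimizing the sum of a quadratic
fidelity term, the non-convex gradient penalty of Chan, Lanza, Morigi, and Sgallari,
and the nuclear norm. The parameters are fixed but arbitrary. For the completion of
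an $n\times n$ image, with an arbitrary mask and gray values of size polynomial in
$n$, we show that it is NP-hard to approximate the minimum within any power of
$\log n$. The factor $2^{(\log n)^{1-\varepsilon}}$ is also out of reach unless NP has
quasi-polynomial algorithms, while the factor $O(n^{2/3})$ can be achieved. The lower
bounds extend to the Potts, truncated, logarithmic, and $\ell_p$, $0<p<1$, penalties.
When all pixels are observed, as in segmentation, a constant factor can be achieved.
If $\mathrm{P}\ne\mathrm{NP}$, this problem has an approximation scheme exactly when
$\lambda\ge 8a$, where $\lambda$ is the fidelity weight and $a$ is the concavity of the
penalty.
\end{abstract}

\section{Introduction}
Many methods for image segmentation and completion rest on one of two assumptions
about the unknown image: that it is piecewise smooth, or that it is close to a matrix
of low rank. The first assumption leads to penalties on the gradient. These are often
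chosen to be non-convex, so that edges keep their contrast \cite{BZ,MS}. The second
assumption leads to the nuclear norm \cite{CR}. It is natural to impose both at once,
and then to ask whether the resulting functional can be minimized.

El Guide et al.\ \cite{EEJR} recently proposed such a combination, the low-rank
convex-non-convex (LR-CNC) model. Let $B\in\R^{n\times n}$ be an image that is known on
a set $\Omega$ of pixels, and let $P_\Omega$ set the remaining pixels to zero. We
consider the functional
\begin{equation}\label{J}
J(U)=\frac{\lambda}{2}\|P_\Omega(U-B)\|_F^2
+\sum_{i,j=1}^n\phi\bigl(\|(\nabla U)_{ij}\|_2\bigr)+\|U\|_*
\end{equation}
and write $J^*=\inf_UJ(U)$. Here $\lambda>0$, the gradient is
$(\nabla U)_{ij}=[U_{i,j+1}-U_{ij},\,U_{i+1,j}-U_{ij}]^T$ with indices taken modulo $n$,
and $\|\cdot\|_F$, $\|\cdot\|_*$, and $\|\cdot\|_2$ are the Frobenius, nuclear, and
spectral (or Euclidean) norms. The penalty used in \cite{EEJR} is that of Chan et al.\
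\cite{CNC},
\begin{equation}\label{phi}
\phi(t)=\begin{cases}
a(T_2-T)t^2/(2T), & 0\le t<T,\\
-at^2/2+aT_2t-aTT_2/2, & T\le t<T_2,\\
\phi_\infty:=aT_2(T_2-T)/2, & t\ge T_2,
\end{cases}
\end{equation}
with $a>0$ and $0<T<T_2$. A weight on the nuclear norm can be absorbed into $\lambda$
and $a$.

We speak of the \emph{segmentation problem} when $\Omega$ contains all pixels, since a
segmentation is then obtained by clustering the values of the minimizer. We speak of
the \emph{completion problem} when $\Omega$ is part of the input. The fidelity term in
\cite{EEJR} is written without $P_\Omega$. If missing pixels are treated as zero data,
it therefore falls under our segmentation problem, and if they are left out, under our
completion problem. The nuclear norm is introduced in \cite{EEJR} to avoid the
NP-hardness of a rank constraint. The convergence analysis there assumes that
$\lambda>9a$, which makes the functional strongly convex when every pixel enters the
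fidelity term. This leaves open what can be computed when pixels are missing or when
$\lambda$ is smaller.

Each regularization term by itself is fairly benign. If the gradient term is dropped,
then \eqref{J} is convex. If the nuclear norm is dropped and there are polynomially
many equidistant gray levels, then a constant factor of the minimum can be reached in
polynomial time for every mask. This was shown by Boykov et al.\ \cite{BVZ} for the
Potts penalty and by Gupta and Tardos \cite{GT} for $\phi(t)=\min\{t,1\}$. (These works
penalize the two components of the gradient separately, which changes the functional
by at most a factor of two.)

The hardness results known to us depend on features that \eqref{J} does not have.
Those for sparse solutions of linear systems \cite{AK98,ABSS} and for Mumford--Shah
type regularization \cite{AW} encode a hard problem in an arbitrary measurement matrix.
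Those of Li et al.\ \cite{LSH} for planar energies use arbitrary interaction
potentials. Those for matrix completion \cite{GG,HMRW} use a rank constraint. For
matrices that are both sparse and of low rank, Oymak et al.\ \cite{OJFEH} show that
combinations of the usual norms are statistically suboptimal, and Richard et al.\
\cite{ROV} propose tighter norms that are hard to evaluate. We know of no earlier
inapproximability result for a functional of the form \eqref{J}, where the data are
single pixels and the only non-local term is convex.

Throughout the paper, the parameters are fixed rational numbers, $B$ is rational, and
logarithms have base two. An algorithm \emph{achieves the factor} $\rho$ if it runs in
polynomial time and always returns an image with $J(U)\le\rho J^*$. Table~\ref{tab}
collects our results for the penalty \eqref{phi}.

\begin{table}[h]
\centering
\begin{tabular}{lll}
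\toprule
Problem & Factor achieved & Factor that is NP-hard\\
\midrule
Segmentation, $\lambda\ge8a$ & $1+\varepsilon$ for every $\varepsilon>0$ & \\
Segmentation, $\lambda<8a$ & a constant & $1+\varepsilon$ for some $\varepsilon>0$\\
Completion, all $\lambda$ and $a$ & $O(n^{2/3})$ & $(\log n)^c$ for every $c>0$\\
\bottomrule
\end{tabular}
\caption{Approximability of \eqref{J} with the penalty \eqref{phi}. Constants depend on
the parameters.}\label{tab}
\end{table}

The paper makes three contributions. (i) The main result, Theorem~\ref{main}, is the
lower bound for completion. It improves to $2^{(\log n)^{1-\varepsilon}}$ if NP has no
quasi-polynomial algorithms, and it holds for all penalties of sublinear growth in the
sense of Section~\ref{sec:comp}. These include the two penalties of \cite{BVZ,GT}. The
hard instances use a specially constructed mask and two gray values whose difference
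grows polynomially with $n$. Only a vanishing fraction of their pixels is missing.
(ii) The proof shows that a bound on the nuclear norm, even one that is relaxed by a
polynomial factor, forces the missing entries of a suitable matrix to solve a prescribed
linear system. As a by-product, it is NP-hard to complete a matrix so that given bounds
on its nuclear norm and on its number of nonzero entries both hold up to polylogarithmic
factors. (iii) For segmentation with the penalty \eqref{phi}, we locate the boundary
between existence and non-existence of an approximation scheme at $\lambda=8a$,
assuming $\mathrm{P}\ne\mathrm{NP}$.

Section~\ref{sec:meth} describes the methods that give the upper bounds of
Table~\ref{tab}, and Section~\ref{sec:hard} establishes the lower bounds.
Section~\ref{sec:conc} discusses the scope of the results. The two longest proofs are
given in the appendices.

\section{The solution methods}\label{sec:meth}
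In this section $\phi$ is given by \eqref{phi}, and $U^*$ denotes a minimizer of $J$.
Each method minimizes one or two convex functionals that differ from $J$ at most in the
gradient term.

Let $b$ be the largest magnitude of an observed pixel. If $b=0$, then $U^*=0$. Otherwise
$J^*\ge\min\{\lambda b^2/8,\,b/2\}$, because $\|U\|_*\ge|U_{ij}|$ for every pixel.
Moreover, the minimizers of all functionals below satisfy
$\|U\|_F\le\|U\|_*\le\frac\lambda2\|P_\Omega B\|_F^2$, as a comparison with $U=0$ shows.
The ellipsoid method \cite{GLS} therefore minimizes the convex ones up to the error
$\varepsilon J^*$ in time polynomial in the input length and in $\log(1/\varepsilon)$.
We omit this error from the estimates.

Let $\psi$ agree with $\phi$ on $[0,T]$ and continue along the tangent of $\phi$ at $T$.
Then $\psi$ is convex and nondecreasing, $\phi\le\psi$, the quotient $\psi(t)/t$ is
bounded, and $\psi/\phi$ is bounded on every interval $(0,t_1]$.

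\subsection{Solution of the segmentation problem}

\begin{lemma}\label{pixel}
Let all pixels be observed, and let $d_0>0$ solve $\lambda d_0^2/2=3\phi_\infty+d_0$.
Then $|U^*_{ij}-B_{ij}|\le d_0$ for all $i,j$.
\end{lemma}

\begin{proof}
Let $d=|U^*_{ij}-B_{ij}|$. Replacing $U^*_{ij}$ by $B_{ij}$ lowers the fidelity term by
$\lambda d^2/2$. It raises the gradient term by at most $3\phi_\infty$ and the nuclear
norm by at most $d$.
\end{proof}

The first statement below is the usual eigenvalue argument for convex-non-convex
models; compare \cite{BZ,CNC}.

\begin{proposition}\label{segup}
For the segmentation problem with the penalty \eqref{phi}, the factor $1+\varepsilon$ can
be achieved for every $\varepsilon>0$ if $\lambda\ge8a$. For all parameters, a factor that
depends only on $\lambda,a,T,T_2$ can be achieved.
\end{proposition}

\begin{proof}
The function $\phi(t)+at^2/2$ is convex and nondecreasing, and
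$\sum_{i,j}\|(\nabla U)_{ij}\|_2^2\le8\|U\|_F^2$. Hence $J$ is convex when
$\lambda\ge8a$.

In the general case, let $\mathcal K$ be the set of pixels with
$\|(\nabla B)_{ij}\|_2>T_2+3d_0$. Replace $\phi$ by the constant $\phi_\infty$ on
$\mathcal K$ and by $\psi$ elsewhere. This gives a convex functional $\widetilde J\ge J$.
By Lemma~\ref{pixel}, $\|(\nabla U^*)_{ij}\|_2$ is at least $T_2$ on $\mathcal K$ and at
most $T_2+6d_0$ elsewhere. Thus $\widetilde J(U^*)\le CJ^*$, where $C$ is the supremum of
$\psi/\phi$ on $(0,T_2+6d_0]$. A minimizer $U$ of $\widetilde J$ satisfies
$J(U)\le CJ^*$.
\end{proof}

\subsection{Solution of the completion problem}

\begin{proposition}
For the completion problem with the penalty \eqref{phi}, the factor $Cn^{2/3}$ can be
achieved, where $C$ depends only on the parameters.
\end{proposition}

\begin{proof}
Let $U_1$ minimize \eqref{J} with $\phi$ replaced by $\psi$, and let $U_2$ minimize it
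with $\phi$ replaced by zero. At most $J^*/\phi_\infty$ pixels satisfy
$\|(\nabla U^*)_{ij}\|_2>T_2$. By the Cauchy--Schwarz inequality, the sum of these
gradient norms is at most $(8J^*/\phi_\infty)^{1/2}\|U^*\|_F$. Since
$\|U^*\|_F\le J^*$, we obtain $J(U_1)\le C(1+\sqrt{J^*})J^*$. We also have
$J(U_2)\le J^*+\phi_\infty n^2$. The first bound gives the claim if $J^*\le n^{4/3}$, and
the second one otherwise. It suffices to return the better of the two images.
\end{proof}

\section{Complexity analysis}\label{sec:hard}

\subsection{Image completion}\label{sec:comp}
We say that $\phi:[0,\infty)\to[0,\infty)$ has \emph{sublinear growth} if
\begin{enumerate}
\item $\phi$ is nondecreasing and $\phi(0)=0$;
\item there are $t_0>0$ and $0\le\gamma<1$ such that $\phi(t_0)>0$ and $\phi(t)/t^\gamma$
is nonincreasing for $t\ge t_0$;
\item $\phi$ can be evaluated at rational points to any accuracy in polynomial time.
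\end{enumerate}
Examples are the function \eqref{phi}, the Potts penalty (equal to one for $t>0$),
$\min\{t,1\}$, $\min\{t^2,1\}$, $\log(1+t^2)$, and $t^p$ for rational $0<p<1$.

The reduction has three steps. It passes from Label Cover to a linear system, from the
system to a partially observed matrix, and from the matrix to an image.

A \emph{Label Cover} instance consists of a bipartite multigraph with $m$ edges, a label
set $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for every edge $e=(u,v)$. A labeling of
the vertices satisfies $e$ if $\pi_e$ maps the label of $u$ to the label of $v$. The
\emph{value} of the instance is the largest fraction of edges that one labeling
satisfies. By duplicating labels, we may assume that $\Sigma=\{0,1\}^d$ with $d\ge1$. Let
$N\ge\max\{m,2^d\}$ be the size of the instance. We use the following known result.

\begin{theorem}\label{LC}
Consider the task of distinguishing Label Cover instances of value $1$ from instances of
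value at most $\delta(N)$.
\begin{enumerate}
\item For every $c>0$, the task is NP-hard for $\delta(N)=(\log N)^{-c}$; see Dinur and
Steurer \cite{DS}.
\item For every $0<\varepsilon<1$, it has no polynomial algorithm for
$\delta(N)=2^{-(\log N)^{1-\varepsilon}}$, unless every problem in NP can be solved in
quasi-polynomial time. This is the standard consequence of the PCP theorem \cite{ALMSS}
and parallel repetition \cite{Raz}.
\end{enumerate}
\end{theorem}

A \emph{short system} in the unknowns $x_1,\dots,x_V$ is a set of equations
\begin{equation}\label{sys}
\sum_{c\in\alpha}x_c=b_\alpha,\qquad\alpha\in\mathcal A,
\end{equation}
where $\mathcal A$ is a family of subsets of $\{1,\dots,V\}$ with one, two, or three
elements, every unknown occurs in some equation, and $b_\alpha\in\{0,1\}$. The next lemma
adapts the Label Cover encoding of Arora et al.\ \cite{ABSS}. We need short equations,
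and we need to allow solutions that are only approximately sparse.

\begin{lemma}\label{lin}
From a Label Cover instance one can compute in polynomial time a short system with the
following properties, where $s=2m(2d+1)$ and $\zeta=4^{-d}/200$.
\begin{enumerate}
\item If the value is $1$, then the system has a solution in $\{-1,0,1\}^V$ with $s$
nonzero entries.
\item Let $L\ge1$. Suppose that $x\in\R^V$ satisfies every equation up to an error of at
most $\zeta$, and that $\sum_{c\notin\mathcal H}|x_c|\le m/100$ for a set $\mathcal H$ of
at most $Lm$ indices. Then the value is at least $1/(32L^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Introduce an unknown $x_{e,w}$ for every edge $e$ and every binary string $w$ of length at
most $2d$. We write $\sigma$ and $\tau$ for labels and $\tau\sigma$ for their
concatenation. The equations are
\begin{align*}
x_{e,\emptyset}&=1,\\
x_{e,w}&=x_{e,w0}+x_{e,w1} &&\text{if $w$ has length less than $2d$},\\
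x_{e,\tau\sigma}&=0 &&\text{if $\pi_e(\sigma)\ne\tau$},\\
x_{e,\tau}&=x_{e',\tau} &&\text{if $e\ne e'$ have the same right endpoint},\\
x_{e,\pi_e(\sigma)\sigma}&=x_{e',\pi_{e'}(\sigma)\sigma}
&&\text{if $e\ne e'$ have the same left endpoint}.
\end{align*}
To obtain the form \eqref{sys}, add for every unknown $x$ an unknown $x^-$ and the equation
$x+x^-=0$, and use $x^-$ in place of $-x$. An error $\zeta$ in the new equations gives an
error of at most $2\zeta$ in the displayed ones.

If a labeling satisfies all edges, let $x_{e,w}=1$ when $w$ is a prefix of $\tau\sigma$,
where $\sigma$ and $\tau$ are the labels of the left and right endpoints of $e$. Let
$x_{e,w}=0$ otherwise, and let $x^-=-x$. This proves the first statement.

For the second one, fix an edge at each vertex and use it to define
$y_u(\sigma)=x_{e,\pi_e(\sigma)\sigma}$ for left vertices and $y_v(\tau)=x_{e,\tau}$ for
right vertices. Another choice of the edge changes these vectors by at most
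$2^d\cdot2\zeta\le0.01$ in the $\ell_1$-norm. For any edge $e=(u,v)$, summing the first
three groups of equations shows that $|\sum_\tau x_{e,\tau}-1|\le0.01$ and
$\sum_\tau|x_{e,\tau}-\sum_{\pi_e(\sigma)=\tau}x_{e,\tau\sigma}|\le0.02$. Hence
\begin{equation}\label{marg}
\Bigl|\sum_\tau y_v(\tau)-1\Bigr|\le0.02,\qquad
\sum_\tau\Bigl|y_v(\tau)-\sum_{\pi_e(\sigma)=\tau}y_u(\sigma)\Bigr|\le0.04 .
\end{equation}
For each vertex $u$, left or right, let $\Lambda_u$ consist of the
$\min\{\lfloor4L\rfloor,2^d\}$ labels at which $|y_u|$ is largest.

By Markov's inequality, at least half of the edges $e$ have at most $4L$ unknowns $x_{e,w}$
in $\mathcal H$, while their other unknowns have $\ell_1$-norm at most $0.04$. For such an
edge $e=(u,v)$, the vectors $y_u$ and $y_v$ have $\ell_1$-norm at most $0.05$ outside
$\Lambda_u$ and $\Lambda_v$, respectively. By \eqref{marg}, the sum of $y_u(\sigma)$ over
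all $\sigma$ with $\pi_e(\sigma)\in\Lambda_v$ is at least $1-0.02-0.05-0.04>0.05$. Some
$\sigma\in\Lambda_u$ therefore has $\pi_e(\sigma)\in\Lambda_v$. Labels drawn independently
and uniformly from the lists satisfy $e$ with probability at least $1/(16L^2)$.
\end{proof}

We turn to the second step, which is the core of the reduction. Let a short system, an
integer $s\ge1$, and an integer $M\ge\max\{100,V,|\mathcal A|,s\}$ be given. Let
\begin{equation}\label{par}
r=M^{12},\qquad q\text{ a prime in }[M^{240},2M^{240}],\qquad k=q^6,\qquad
N_0=srk,\qquad S_0=srk^2/q .
\end{equation}
We have not tried to optimize the exponents. Regard the pairs $(c,i)$, with $1\le c\le V$
and $1\le i\le r$, as distinct elements of the field $\mathbb F_q$, and call them
\emph{points}. A \emph{transversal} of a set $\alpha\subset\{1,\dots,V\}$ is a set of
points of the form $\{(c,i_c):c\in\alpha\}$.

Index the rows and columns of a $k\times k$ matrix by the polynomials over $\mathbb F_q$ of
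degree at most five. Let $\omega(f,g)$ be the set of points at which the polynomials $f$ and
$g$ agree. The partially observed matrix $X^0$ is defined by
\begin{equation}\label{X0}
X^0(f,g)=\begin{cases}
0 & \text{if $\omega(f,g)=\emptyset$},\\
b_\alpha & \text{if $\omega(f,g)$ is a transversal of some $\alpha\in\mathcal A$},\\
\text{missing} & \text{otherwise}.
\end{cases}
\end{equation}

\begin{lemma}\label{yes}
If \eqref{sys} has a solution in $\{-1,0,1\}^V$ with $s$ nonzero entries, then $X^0$ has a
completion $X$ with integer entries such that $\|X\|_*\le N_0$,
$\sum_{f,g}|X(f,g)|\le S_0$, and $\operatorname{rank}X\le srq$.
\end{lemma}

\begin{proof}
For a point $p$, let $K_p(f,g)=1$ if $f(p)=g(p)$, and $K_p(f,g)=0$ otherwise. Up to a
permutation, $K_p$ is block diagonal with $q$ all-ones blocks of order $k/q$. It has rank
$q$, nuclear norm $k$, and $k^2/q$ nonzero entries. The matrix $X=\sum_{c,i}x_cK_{(c,i)}$
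has the entries $\sum_{(c,i)\in\omega(f,g)}x_c$, and so it completes $X^0$.
\end{proof}

The difficulty lies in the converse, since a completion need not be a combination of the
matrices $K_p$. For instance, the entrywise product of $K_p$ and $K_{p'}$ has the same
nuclear norm as $K_p$ and is far sparser. This is why each unknown is represented by $r$
points. Repairing one violated equation by such products takes about $r^2$ of them, whereas
$N_0$ pays for only $sr$. The following proposition applies to all real matrices.

\begin{proposition}\label{no}
Let $\kappa\ge1$, $1\le\rho\le M$, and $1/M\le\eta,\zeta\le1$. Let $X\in\R^{k\times k}$
satisfy
\begin{enumerate}
\item $\|X\|_*\le\rho N_0$;
\item the sum of $(X(f,g)-X^0(f,g))^2$ over the observed entries is at most $k$;
\item $\sum_{(f,g)\notin\mathcal E}|X(f,g)|\le\eta S_0$ for a set $\mathcal E$ of at most
$\kappa S_0$ entries.
\end{enumerate}
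Then there are a vector $x\in\R^V$ that satisfies every equation of \eqref{sys} up to an
error of at most $\zeta$, and a set $\mathcal H$ of at most $24\kappa\rho^2s/\eta^2$ indices,
such that $\sum_{c\notin\mathcal H}|x_c|\le32\eta s$.
\end{proposition}

The proof is given in Appendix~\ref{appA}. We can now show the main result.

\begin{theorem}\label{main}
Fix $\lambda>0$ and a penalty $\phi$ of sublinear growth. Given $n$, $\Omega$, $B$, and a
number $K>0$, consider the task of distinguishing between the cases
\begin{itemize}
\item[(a)] some image $U$ with $P_\Omega U=P_\Omega B$ satisfies $J(U)\le K$;
\item[(b)] every image $U$ satisfies $J(U)>\varrho(n)K$.
\end{itemize}
For every $c>0$, the task is NP-hard for $\varrho(n)=(\log n)^c$. For every
$0<\varepsilon<1$, it has no polynomial algorithm for
$\varrho(n)=2^{(\log n)^{1-\varepsilon}}$, unless every problem in NP can be solved in
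quasi-polynomial time.

Both statements hold for instances in which the observed pixels take only the values $0$
and $h$, with an integer $h\le n^{O(1)}$, and at most the fraction $n^{-1/7}$ of the pixels
is missing. One may also require in case {\rm(a)} that $\operatorname{rank}U\le n^{1/5}$ and
that $\nabla U$ is nonzero on at most the fraction $n^{-1/7}$ of the pixels.
\end{theorem}

\begin{proof}
Take a Label Cover instance of size $N$, the system of Lemma~\ref{lin}, and an integer
$1\le\rho\le N$. Let
\[
\eta=\frac1{20000\,d},\qquad
\theta=\Bigl(\frac{\eta}{8\rho}\Bigr)^{\lceil1/(1-\gamma)\rceil},\qquad
\kappa=\frac{4\rho}{\theta}.
\]
Let $M$ be the maximum of $V$, $|\mathcal A|$, $s$, $\rho$, $1/\eta$, $1/\zeta$, $1/\theta$,
and a sufficiently large integer that depends only on $\lambda$ and $\phi$. Construct $X^0$
by \eqref{par} and \eqref{X0}. For $t\ge t_0$, doubling $t$ multiplies $t/\phi(t)$ by a factor
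between $2^{1-\gamma}$ and $2$. Thus $O(\log q)$ doublings yield a power of two $h\ge t_0$
with
\begin{equation}\label{h}
q^5\le h/\phi(h)\le4q^5 .
\end{equation}
In particular, $\phi(t_0)q^5\le h\le q^{O(1)}$.

Let $n=2k$ and number the polynomials from $1$ to $k$. The pixel $(2f,2g)$ has the value
$hX^0(f,g)$, and it is missing when that entry is missing. All other pixels are observed and
equal to zero. Let $K=5hN_0$. The construction takes polynomial time, and $n\le N^{C}$ with a
constant $C$ that does not depend on $\rho$.

Assume first that the value of the instance is $1$. Place $hX$, with $X$ from
Lemma~\ref{yes}, on the pixels $(2f,2g)$, and zero elsewhere. The fidelity term vanishes. An
entry of magnitude $z\ge1$ contributes $\phi(\sqrt2hz)+2\phi(hz)\le4z\phi(h)$ to the gradient
term. Since $S_0=q^5N_0$, it follows from \eqref{h} that
\[
J(U)\le4\phi(h)S_0+hN_0\le K .
\]
At most $Vrk^2/q$ pixels are missing, at most $3S_0$ gradients are nonzero, and the rank is
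at most $srq$. The bounds in the last paragraph of the theorem follow, because
$Vr,sr\le q^{13/240}$.

Conversely, let $U$ be any image with $J(U)\le\rho hN_0=\rho K/5$, and define
$X(f,g)=U_{2f,2g}/h$. We verify the hypotheses of Proposition~\ref{no}. The first one holds
because passing to a submatrix does not increase the nuclear norm. The second one follows
from
\begin{equation}\label{fid}
\frac1{h^2}\|P_\Omega(U-B)\|_F^2\le\frac{2\rho N_0}{\lambda h}
\le\frac{2M^{14}q}{\lambda\phi(t_0)}\le q^2 .
\end{equation}
For the third one, let $G(f,g)=\|(\nabla U)_{2f,2g}\|_2/h$. Then
\begin{equation}\label{G}
|X(f,g)|\le G(f,g)+|U_{2f,2g+1}|/h,\qquad
\sum_{f,g}\phi(hG(f,g))\le\rho hN_0\le4\rho\,\phi(h)S_0 .
\end{equation}
Sublinear growth gives $\phi(hz)\ge z^\gamma\phi(h)$ for $t_0/h\le z\le1$, and we have
$t_0/h\le\theta$. Let $\mathcal E$ be the set where $G>\theta$. Each of its entries contributes
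at least $\theta\phi(h)$ to the sum in \eqref{G}, and hence $|\mathcal E|\le\kappa S_0$.

Outside $\mathcal E$ there are three contributions to $\sum|X(f,g)|$. If
$t_0/h\le G\le\theta$, then $G\le\theta^{1-\gamma}\phi(hG)/\phi(h)$, and these values of $G$
sum to at most $4\rho\theta^{1-\gamma}S_0\le\eta S_0/2$. The values $G<t_0/h$ sum to at most
$kq\,t_0/\phi(t_0)$. Finally, $\sum_{f,g}|U_{2f,2g+1}|/h\le kq$ by \eqref{fid} and the
Cauchy--Schwarz inequality. The last two bounds are each at most $\eta S_0/4$, since
$S_0\ge kq^5$. This verifies the third hypothesis.

We have $s\le6md$ and thus $32\eta s\le m/100$. Proposition~\ref{no} and Lemma~\ref{lin}, with
$L=144\kappa\rho^2d/\eta^2$, now show that the value of the instance is at least
$1/(32L^2)\ge(2\rho d)^{-c_0}$, where $c_0$ depends only on $\gamma$. Therefore,
\begin{equation}\label{gap}
\text{value}<(2\rho d)^{-c_0}\quad\Longrightarrow\quad J(U)>\rho K/5\ \text{ for all }U .
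\end{equation}

It remains to choose $\rho$. Recall that $d\le\log N$, and let $N$ be large. For the first
statement, take $\rho=\lceil5(C\log N)^c\rceil$ and apply part 1 of Theorem~\ref{LC} with the
exponent $c_0(c+2)$. For the second one, take
$\rho=\lceil5\cdot2^{(C\log N)^{1-\varepsilon}}\rceil$ and apply part 2 with $\varepsilon/2$.
\end{proof}

The image in case (a) fits the data exactly. The theorem therefore also holds when the
fidelity term is replaced by the constraint $P_\Omega U=P_\Omega B$. We further note that if
Label Cover is NP-hard for $\delta(N)=N^{-c}$ and some $c>0$, as the projection games
conjecture \cite{Mo} asserts, then \eqref{gap} gives NP-hardness for a factor $n^{c'}$ with
$c'>0$.

The construction has a consequence that involves no penalty function. A sparsest completion
of a matrix is obtained by inserting zeros, and a completion of least nuclear norm by
semidefinite programming. Meeting both goals at once is hard, even with a large tolerance in
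each.

\begin{corollary}
Let $c>0$. Given a partially observed $k\times k$ matrix with entries in $\{0,1\}$ and numbers
$N_0$ and $S_0$, it is NP-hard to distinguish between the following cases. Either some
completion has nuclear norm at most $N_0$ and at most $S_0$ nonzero entries, or no completion
has nuclear norm at most $(\log k)^cN_0$ and at most $(\log k)^cS_0$ nonzero entries.
\end{corollary}

\begin{proof}
Use the matrix $X^0$ from the preceding proof, with $\gamma=0$. If the value of the instance is
$1$, then Lemma~\ref{yes} gives the first case. A completion with nuclear norm at most
$\rho N_0$ and at most $\rho S_0$ nonzero entries satisfies the hypotheses of
Proposition~\ref{no}, with $\mathcal E$ its support. The rest of the argument is unchanged.
\end{proof}

\subsection{Image segmentation}
By Proposition~\ref{segup}, Theorem~\ref{main} has no analogue for fully observed images and the
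penalty \eqref{phi}. A weaker form of hardness nevertheless sets in as soon as $\lambda<8a$.

\begin{theorem}\label{seg}
Let $\phi$ be given by \eqref{phi} and let $0<\lambda<8a$. There is an $\varepsilon>0$, depending
on $\lambda,a,T,T_2$, such that it is NP-hard to achieve the factor $1+\varepsilon$ for the
segmentation problem.
\end{theorem}

The proof is given in Appendix~\ref{appB}. The gradient penalty provides small patches with
several optimal states. Near a large multiple of an orthogonal matrix, the nuclear norm acts as
a quadratic form, and we choose the matrix so that this form couples the patches along the edges
of an arbitrary cubic graph.

\section{Conclusion}\label{sec:conc}
Replacing the rank by the nuclear norm does not make the LR-CNC completion problem tractable. For
$\lambda>8a$ the functional is strongly convex when all pixels are observed. Yet after a vanishing
fraction of the pixels is removed, its minimum is NP-hard to approximate within any polylogarithmic
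factor. If $\mathrm{P}\ne\mathrm{NP}$, no polynomial-time method, whether based on splitting,
continuation, or convex relaxation, can thus have a constant-factor guarantee on all inputs. For
segmentation, under the same assumption, an approximation scheme exists exactly when $\lambda\ge8a$.

These are asymptotic worst-case results, and the instances are far larger than practical images.
Theorem~\ref{main} does not cover random masks, nor a bounded range of gray values combined with
fixed parameters. A constant-factor guarantee for completion has to use some assumption of this
kind. We also do not know whether the best factor for segmentation stays bounded as
$a/\lambda\to\infty$.

\begin{thebibliography}{99}

\bibitem{AW} B. Alexeev, R. Ward, On the complexity of Mumford--Shah type regularization, viewed as
a relaxed sparsity constraint, arXiv:1001.2952 (2010).

\bibitem{AK00} P. Alimonti, V. Kann, Some APX-completeness results for cubic graphs, Theoretical
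Computer Science, 237, 123--134 (2000).

\bibitem{AK98} E. Amaldi, V. Kann, On the approximability of minimizing nonzero variables or
unsatisfied relations in linear systems, Theoretical Computer Science, 209, 237--260 (1998).

\bibitem{ABSS} S. Arora, L. Babai, J. Stern, Z. Sweedyk, The hardness of approximate optima in
lattices, codes, and systems of linear equations, Journal of Computer and System Sciences, 54,
317--331 (1997).

\bibitem{ALMSS} S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy, Proof verification and the
hardness of approximation problems, Journal of the ACM, 45, 501--555 (1998).

\bibitem{BK} P. Berman, M. Karpinski, On some tighter inapproximability results, Proceedings of
ICALP, 200--209 (1999).

\bibitem{BZ} A. Blake, A. Zisserman, Visual Reconstruction, MIT Press, Cambridge, 1987.

\bibitem{BVZ} Y. Boykov, O. Veksler, R. Zabih, Fast approximate energy minimization via graph cuts,
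IEEE Transactions on Pattern Analysis and Machine Intelligence, 23, 1222--1239 (2001).

\bibitem{CR} E. J. Cand\`es, B. Recht, Exact matrix completion via convex optimization, Foundations
of Computational Mathematics, 9, 717--772 (2009).

\bibitem{CNC} R. Chan, A. Lanza, S. Morigi, F. Sgallari, Convex non-convex image segmentation,
Numerische Mathematik, 138, 635--680 (2018).

\bibitem{De} F. Deutsch, Best Approximation in Inner Product Spaces, Springer, New York, 2001.

\bibitem{DS} I. Dinur, D. Steurer, Analytical approach to parallel repetition, Proceedings of STOC,
624--633 (2014).

\bibitem{ES} B. Efron, C. Stein, The jackknife estimate of variance, Annals of Statistics, 9,
586--596 (1981).

\bibitem{EEJR} M. El Guide, A. El Hachimi, K. Jbilou, L. Reichel, Low-rank regularized
convex-non-convex problems for image segmentation or completion, arXiv:2508.21765 (2025).

\bibitem{GG} N. Gillis, F. Glineur, Low-rank matrix approximation with weights or missing data is
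NP-hard, SIAM Journal on Matrix Analysis and Applications, 32, 1149--1165 (2011).

\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, A. Schrijver, Geometric Algorithms and Combinatorial
Optimization, Springer, Berlin, 1988.

\bibitem{GT} A. Gupta, \'E. Tardos, A constant factor approximation algorithm for a class of
classification problems, Proceedings of STOC, 652--658 (2000).

\bibitem{HMRW} M. Hardt, R. Meka, P. Raghavendra, B. Weitz, Computational limits for matrix
completion, Proceedings of COLT, 703--725 (2014).

\bibitem{LSH} M. Li, A. Shekhovtsov, D. Huber, Complexity of discrete energy minimization problems,
Proceedings of ECCV (2016).

\bibitem{Mo} D. Moshkovitz, The projection games conjecture and the NP-hardness of
$\ln n$-approximating set-cover, Theory of Computing, 11, 221--235 (2015).

\bibitem{MS} D. Mumford, J. Shah, Optimal approximations by piecewise smooth functions and associated
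variational problems, Communications on Pure and Applied Mathematics, 42, 577--685 (1989).

\bibitem{OJFEH} S. Oymak, A. Jalali, M. Fazel, Y. C. Eldar, B. Hassibi, Simultaneously structured
models with application to sparse and low-rank matrices, IEEE Transactions on Information Theory, 61,
2886--2908 (2015).

\bibitem{Raz} R. Raz, A parallel repetition theorem, SIAM Journal on Computing, 27, 763--803 (1998).

\bibitem{ROV} E. Richard, G. Obozinski, J.-P. Vert, Tight convex relaxations for sparse matrix
factorization, arXiv:1407.5158 (2014).

\end{thebibliography}

\appendix

\section{Proof of Proposition \ref{no}}\label{appA}
Let $W=Vr\le M^{13}$ be the number of points, and let
\[
\Gamma=\rho sr\le M^{14},\qquad\delta=\Gamma Wq^{-1/4}\le M^{-33}.
\]
Thus $\|X\|_*\le\Gamma k$. The symbol $\E$ denotes the average over the row index $f$. We will
read off the vector $x$ from a typical row.

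\medskip\noindent\emph{Step 1: Removal of large entries.}
The singular value decomposition gives vectors $u_f$ and $v_g$ with $X(f,g)=u_f^Tv_g$ and
$\sum_f\|u_f\|_2^2=\sum_g\|v_g\|_2^2\le\Gamma k$. Set to zero the rows with
$\|u_f\|_2^2>\Gamma q^{1/4}$ and the columns with $\|v_g\|_2^2>\Gamma q^{1/4}$. This affects at most
the fraction $q^{-1/4}$ of the rows and of the columns. From now on, $X$ denotes the new matrix. It
satisfies hypotheses 1 and 3, and its entries are bounded by $\Gamma q^{1/4}$.

At most the fraction $W/q$ of all pairs has $\omega(f,g)\ne\emptyset$. By hypothesis 2, the squares
of the other entries sum to at most $k$. Hence $\|X\|_F^2\le k+W\Gamma^2k^2q^{-1/2}$, and
\begin{equation}\label{fro}
\|X\|_F\le2\delta k .
\end{equation}

\medskip\noindent\emph{Step 2: An orthogonal decomposition.}
The values of a uniformly random polynomial of degree at most five at any six points are independent
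and uniform. For a set $\omega$ of at most three points, let $A_\omega(f,g)=q^{|\omega|}/k$ if $f=g$
on $\omega$, and $A_\omega(f,g)=0$ otherwise. The matrix $A_\omega$ is the orthogonal projector onto
the functions of $(f(p))_{p\in\omega}$, and independence gives
$A_\omega A_{\omega'}=A_{\omega\cap\omega'}$. By inclusion and exclusion, the matrices
\[
\Pi_\omega=\sum_{\omega'\subset\omega}(-1)^{|\omega\setminus\omega'|}A_{\omega'},\qquad|\omega|\le3,
\]
are mutually orthogonal projectors with $A_\omega=\sum_{\omega'\subset\omega}\Pi_{\omega'}$. This is
the Hoeffding--Efron--Stein decomposition \cite{ES}. Define
\[
y_\omega(f)=(XA_\omega)(f,f),\qquad z_\omega(f)=(X\Pi_\omega)(f,f),\qquad
x_c(f)=\frac1r\sum_{i=1}^rz_{(c,i)}(f),
\]
where we write $p$ for $\{p\}$. Then $y_\omega(f)$ is the average of $X(f,g)$ over all $g$ that agree
with $f$ on $\omega$, and
\begin{equation}\label{dec}
y_\omega=\sum_{\omega'\subset\omega}z_{\omega'} .
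\end{equation}
For mutually orthogonal projectors $P_1,\dots,P_\ell$, we have
\begin{equation}\label{proj}
\sum_{j=1}^\ell\E\,|(XP_j)(f,f)|\le\frac1k\sum_{j=1}^\ell\|XP_j\|_*\le\sqrt\ell\,\Gamma .
\end{equation}
Indeed, $\sum_j\|uv^TP_j\|_*=\sum_j\|P_jv\|_2\le\sqrt\ell$ for unit vectors $u$ and $v$, and we sum
this bound over the singular value decomposition of $X$.

\medskip\noindent\emph{Step 3: The linear equations.}
By \eqref{fro}, we have $\E|z_\emptyset|\le2\delta$. Let $\omega$ be a transversal of
$\alpha\in\mathcal A$, and let $(f,g)$ be a uniformly random pair that agrees on $\omega$. There are at
least $kq^3$ such pairs, and each of $f$ and $g$ is uniformly distributed. We split the mean of
$|X(f,g)-b_\alpha|$ into three parts.
\begin{itemize}
\item With probability at most $W/q$, the pair agrees at a further point. The error is then at most
$2\Gamma q^{1/4}$.
\item With probability at most $2q^{-1/4}$, the row or the column was set to zero in Step 1. The error
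is then at most $1$.
\item All other pairs are observed entries with the value $b_\alpha$. By hypothesis 2, they contribute
at most $q^{-3/2}$.
\end{itemize}
It follows that $\E|y_\omega-b_\alpha|\le5\delta$.

Fix $c\in\alpha$ and $1\le i\le r$, and average \eqref{dec} over the transversals of $\alpha$ that
contain $(c,i)$. The terms with $|\omega'|\le1$ give
$z_\emptyset+z_{(c,i)}+\sum_{c'\in\alpha\setminus\{c\}}x_{c'}$. The other sets $\omega'$ are
transversals of the at most four subsets $\beta\subset\alpha$ with $|\beta|\ge2$.

If $c\in\beta$, then $\beta$ contributes $r^{1-|\beta|}(XP_i)(f,f)$, where $P_i$ is the sum of
$\Pi_{\omega'}$ over the transversals of $\beta$ that contain $(c,i)$. The projectors $P_1,\dots,P_r$
are mutually orthogonal. By \eqref{proj}, the magnitude of this contribution, averaged over $f$ and
$i$, is at most $\Gamma r^{-3/2}$. If $c\notin\beta$, then $\beta$ contributes $r^{-2}(XP)(f,f)$ with a
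single projector $P$, and the average magnitude is at most $\Gamma r^{-2}$. We conclude that
\begin{equation}\label{one}
\frac1r\sum_{i=1}^r\E\Bigl|z_{(c,i)}+\sum_{c'\in\alpha\setminus\{c\}}x_{c'}-b_\alpha\Bigr|
\le7\delta+\frac{4\rho s}{\sqrt r}\le M^{-3}.
\end{equation}
Moving the average over $i$ inside the absolute value yields
\begin{equation}\label{eqs}
\E\Bigl|\sum_{c\in\alpha}x_c-b_\alpha\Bigr|\le M^{-3},\qquad\alpha\in\mathcal A .
\end{equation}
Every unknown occurs in an equation, and $y_p=z_p+z_\emptyset$. Subtracting the expressions in
\eqref{one} and \eqref{eqs} therefore gives
\begin{equation}\label{const}
\frac1r\sum_{i=1}^r\E\,|y_{(c,i)}-x_c|\le3M^{-3},\qquad1\le c\le V .
\end{equation}

\medskip\noindent\emph{Step 4: Sparsity.}
Add the diagonal to $\mathcal E$. Two distinct polynomials agree at no more than five points, so
$\sum_pA_p(f,g)\le5q/k$ for $f\ne g$. Let $\mu_p(f)=\sum_{g:(f,g)\in\mathcal E}A_p(f,g)$. Hypothesis 3
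gives
\begin{equation}\label{mass}
\E\sum_p\mu_p(f)\le5\kappa sr+\frac{qW}{k}\le6\kappa sr,\qquad
\E\sum_p\ \sum_{g:(f,g)\notin\mathcal E}A_p(f,g)|X(f,g)|\le5\eta sr .
\end{equation}
Let $\mu=(\eta/\rho)^2$. Call the point $p$ \emph{heavy} for $f$ if $\mu_p(f)>\mu$, and \emph{light}
otherwise. We show that the light points carry little mass. Define
\[
Z_p(f,g)=\begin{cases}A_p(f,g)\sign X(f,g)&\text{if $(f,g)\in\mathcal E$ and $p$ is light for $f$},\\
0&\text{otherwise},\end{cases}\qquad Z=\sum_pZ_p .
\]
The absolute row sums of $Z_p$ are at most $\mu$, and its absolute column sums are at most $1$. Hence
$\|Z_p\|_2\le\sqrt\mu$. For $p\ne p'$, the entries of $Z_p^TZ_{p'}$ and $Z_pZ_{p'}^T$ are bounded in
magnitude by those of $A_pA_{p'}=A_\emptyset$, which equal $1/k$. These products therefore have
Frobenius norm at most $1$.

For a symmetric matrix $S$ with eigenvalues $\lambda_j$, let
$\Delta(S)=(\sum_j\max\{\lambda_j-\mu,0\}^2)^{1/2}$. This is the Frobenius distance from $S$ to the set
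of symmetric matrices with all eigenvalues at most $\mu$. In particular, $\Delta$ is $1$-Lipschitz. Let
$\widehat Z$ be the $k\times Wk$ matrix that has the $Z_p$ side by side. The diagonal blocks of
$\widehat Z^T\widehat Z$ have spectral norm at most $\mu$, and the other blocks have Frobenius norm at
most $1$. Thus $\Delta(\widehat Z\widehat Z^T)=\Delta(\widehat Z^T\widehat Z)\le W$. Since
\[
ZZ^T=\widehat Z\widehat Z^T+\sum_{p\ne p'}Z_pZ_{p'}^T,
\]
we obtain $\Delta(ZZ^T)\le W^2$.

Truncate the singular values $\sigma$ of $Z$ at $\sqrt\mu$, and note that
$\sigma-\sqrt\mu\le(\sigma^2-\mu)/\sqrt\mu$ for $\sigma\ge\sqrt\mu$. This gives $Z=Z'+Z''$ with
$\|Z'\|_2\le\sqrt\mu$ and $\|Z''\|_F\le W^2/\sqrt\mu$. By hypothesis 1 and \eqref{fro},
\[
\frac1k\tr(Z^TX)\le\sqrt\mu\,\Gamma+\frac{2\delta W^2}{\sqrt\mu}\le\eta sr+2M^{-5}\le2\eta sr .
\]
The left-hand side equals $\E\sum_{p\text{ light}}\sum_{g:(f,g)\in\mathcal E}A_p(f,g)|X(f,g)|$. Together
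with the second bound in \eqref{mass}, this shows that
\begin{equation}\label{light}
\E\sum_{p\text{ light for }f}|y_p(f)|\le7\eta sr .
\end{equation}

\medskip\noindent\emph{Step 5: Choice of a row.}
Choose $f$ and $i$ uniformly and independently. Let $x=(x_c(f))_c$, and let $\mathcal H$ be the set of
all $c$ such that $(c,i)$ is heavy for $f$. By \eqref{mass}, the mean of $|\mathcal H|$ is at most
$6\kappa s/\mu$. By \eqref{const} and \eqref{light}, the mean of $\sum_{c\notin\mathcal H}|x_c|$ is at
most $7\eta s+3VM^{-3}\le8\eta s$. By \eqref{eqs}, the mean of the sum of the errors in all equations is
at most $M^{-2}\le\zeta/4$. Each of these three quantities exceeds four times its bound with probability
at most $1/4$. Hence there is a choice of $f$ and $i$ for which none of them does. \qed

\section{Proof of Theorem \ref{seg}}\label{appB}
The notation of this appendix is independent of that of Section~\ref{sec:comp}, and
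$\langle X,Y\rangle=\tr(X^TY)$. We use the following known fact \cite{AK00,BK}: there is an
$\varepsilon_0>0$ such that it is NP-hard to estimate the size $\mathrm{mc}$ of a maximum cut of a cubic
graph with $\nu$ vertices up to the error $\varepsilon_0\nu$.

\medskip\noindent\emph{Step 1: A patch with several optimal states.}
For $Y,B_0\in\R^{g\times g}$, let
\[
e_{B_0}(Y)=\frac\lambda2\|Y-B_0\|_F^2+\sum_{i,j=1}^{g-1}\phi\bigl(\|(\nabla Y)_{ij}\|_2\bigr).
\]
Consider the ramp $Y_{ij}=t(i+j)/\sqrt2$ with $T<t<T_2$, and the direction $[(-1)^{i+j}]$. The gradients
of both are parallel to $[1,1]^T$. The second derivative of $e_0$ at the ramp in this direction is
$\lambda g^2-8a(g-1)^2$. Since $\lambda<8a$, we can fix $g$ so that it is negative. Then $e_0$ is not
convex.

Choose $Y_0$ at which the convex envelope of $e_0$ is smaller than $e_0$, and let $\lambda B_0$ be a
subgradient of the envelope at $Y_0$. The function $e_0$ is continuous and grows quadratically, so the
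value of the envelope at $Y_0$ is attained by a finite convex combination. The points of this combination
minimize $e_{B_0}$, while $Y_0$ does not. The compact set $\mathcal M$ of minimizers of $e_{B_0}$ is
therefore not convex.

By the Bunt--Motzkin theorem \cite[Chapter 12]{De}, a closed subset of a Euclidean space is convex if every
point has a unique nearest point in it. Hence there is a matrix $F_0$ whose set $\mathcal N$ of nearest
points in $\mathcal M$ has at least two elements. Choose an entry $\xi(Y)=Y_{i_0j_0}$ that is not constant
on $\mathcal N$. Let $\xi_0-w$ and $\xi_0+w$, with $w>0$, be its extreme values on $\mathcal N$.

Let $d_1=d_0+1/\lambda+1$, with $d_0$ from Lemma~\ref{pixel}. Adding one constant to all entries of $B_0$
and $F_0$ translates $\mathcal M$ and $\mathcal N$. We may thus assume that all entries of $B_0$ are at
least $T_2+2d_1$. The proof of Lemma~\ref{pixel} shows that the elements of $\mathcal M$ differ from $B_0$
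by at most $d_0$ in each entry.

\medskip\noindent\emph{Step 2: An orthogonal matrix that encodes the graph.}
Let a cubic graph on the vertices $1,\dots,\nu$ be given. Divide $\mathcal I=\{1,\dots,\nu(g+2)\}$ into
$\nu$ intervals of length $g+2$. The \emph{patch} of the vertex $u$ is the central $g\times g$ part of the
$u$th diagonal block. Let $(i_u,j_u)$ be the pixel at the position $(i_0,j_0)$ of this patch.

For a large integer $\ell$, let $\alpha=2\ell/(\ell^2+3)$ and $\beta=(\ell^2-3)/(\ell^2+3)$, so that
$3\alpha^2+\beta^2=1$. We define matrices $V_1$ and $V_2$ whose columns are indexed by $\mathcal I$. Their
rows are indexed by the $3\nu$ ordered pairs of adjacent vertices and by $2|\mathcal I|$ further indices,
one reserved for each column of each matrix.
\begin{itemize}
\item Column $i_u$ of $V_1$ has the entry $\alpha$ in the three rows $(u,v)$ and $\beta$ in its reserved row.
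\item Column $j_v$ of $V_2$ has the entry $\alpha\sign(u-v)$ in the three rows $(u,v)$ and $\beta$ in its
reserved row.
\item Every other column has the entry $1$ in its reserved row.
\end{itemize}
All remaining entries vanish. Both matrices have orthonormal columns, and hence
\[
Q=\begin{bmatrix}0&V_1^T\\V_1&I-V_1V_1^T\end{bmatrix}
\begin{bmatrix}0&V_2^T\\V_2&I-V_2V_2^T\end{bmatrix}
\]
is an orthogonal matrix of order $n=3(g+3)\nu$. Its leading block is $V_1^TV_2$. Thus
$Q_{i_uj_v}=\alpha^2\sign(u-v)$ for adjacent $u$ and $v$, and all other entries of $Q$ in
$\mathcal I\times\mathcal I$ vanish. The matrix $Q$ has $O(\nu)$ nonzero entries, and they belong to a
finite set that depends only on $\alpha$.

Let $\widehat B$ and $\widehat F$ vanish outside the patches. On each patch, let $\widehat B$ equal $B_0$,
and let $\widehat F$ equal $F_0/2$ with $3\alpha^4\xi_0/2$ added at the position $(i_0,j_0)$. For a large
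integer $h$, the observed image is
\[
B=hQ+\widehat B+(Q+\widehat F/h)/\lambda .
\]
Below, $C$ denotes constants that are independent of the graph, of $\alpha$, and of $h$. The numbers
$c_1,c_2,c_3$ may depend on $\alpha$ and $h$, but not on the graph.

\medskip\noindent\emph{Step 3: Decoupling of the patches.}
Write $U=hQ+X$, and let $\mathcal D$ be the set of all $X$ that differ from $\widehat B$ by at most $d_1$ in
each entry. For large $h$, Lemma~\ref{pixel} shows that the minimizers of $J$ have $X\in\mathcal D$.

The gradient at a pixel involves three pixels, which we call its stencil. Let $\mathcal K$ be the set of
pixels whose stencil meets both a patch and its complement, or on whose stencil $Q$ is not constant. Then
$|\mathcal K|=O(\nu)$. The matrix $Q$ vanishes on every stencil that meets a patch. For $X\in\mathcal D$ and
large $h$, the gradient of $U$ therefore has norm at least $T_2$ on $\mathcal K$, and it equals the gradient
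of $X$ elsewhere. Expanding the fidelity term, we obtain
\begin{equation}\label{split}
J(hQ+X)=\phi_\infty|\mathcal K|+c_1\nu+G(X)+R(X)-\langle\widehat F,X\rangle/h,\qquad X\in\mathcal D .
\end{equation}
Here $R(X)=\|hQ+X\|_*-nh-\langle Q,X\rangle$. The function $G$ is the sum of $e_{B_0}(Y_u)-\min e_{B_0}$
over the patches $Y_u$ of $X$, of $\lambda X_{ij}^2/2$ over the pixels outside the patches, and of the
gradient penalties of $X$ at the pixels that lie outside the patches and outside $\mathcal K$.

Thus $G\ge0$, and $G$ vanishes exactly on the set $\mathcal Z\subset\mathcal D$ of matrices that have all
patches in $\mathcal M$ and are zero elsewhere. Let $\bar X$ be a point of $\mathcal Z$ nearest to $X$. By
compactness, applied to one patch, there is for every $\theta>0$ a constant $C_\theta$, independent of the
graph, $\alpha$, and $h$, such that
\begin{equation}\label{stab}
\|X-\bar X\|_F^2\le\theta^2\nu+C_\theta G(X),\qquad X\in\mathcal D .
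\end{equation}

\medskip\noindent\emph{Step 4: Expansion of the nuclear norm.}
The matrix $\bar X$ is block diagonal, so $S=Q^T\bar X$ satisfies $\|S\|_2\le C$. Let
$\Theta=(S+S^T)/h+S^TS/h^2$. Then $\|hQ+\bar X\|_*=h\tr\bigl((I+\Theta)^{1/2}\bigr)$, and the Taylor series
of the square root gives
\[
R(\bar X)=\frac{\|S\|_F^2-\tr(S^2)}{4h}+O(\nu/h^2).
\]
Let $Y_u$ now be the patches of $\bar X$, and let $\xi_u=\xi(Y_u)$. By Step 2,
\[
\tr(S^2)=\sum_{i,j,i',j'}Q_{ij'}\bar X_{ij}Q_{i'j}\bar X_{i'j'}=-2\alpha^4\sum_{uv}\xi_u\xi_v,
\]
where $\sum_{uv}$ runs over the edges. The choice of $\widehat F$ yields
\begin{equation}\label{H}
R(\bar X)-\frac{\langle\widehat F,\bar X\rangle}{h}=\frac{H(\bar X)+c_2\nu}{h}+O(\nu/h^2),\qquad
H(\bar X)=\sum_u\chi(Y_u)+\frac{\alpha^4}2\sum_{uv}(\xi_u-\xi_0)(\xi_v-\xi_0),
\end{equation}
with $\chi(Y)=\frac14\bigl(\|Y-F_0\|_F^2-\operatorname{dist}(F_0,\mathcal M)^2\bigr)$.

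The gradient of the nuclear norm at $hQ+\bar X$ is the polar factor $Q(I+S/h)(I+\Theta)^{-1/2}$. It differs
from $Q$ by at most $C/h$ in the spectral norm. Since $R$ is convex, replacing $\bar X$ by $X$ lowers the
left-hand side of \eqref{H} by at most $C\sqrt\nu\,\|X-\bar X\|_F/h$. By \eqref{stab}, this is at most
\[
\frac{C\theta\nu}{h}+\frac{C\sqrt{C_\theta\nu G(X)}}{h}
\le\frac{C\theta\nu}{h}+G(X)+\frac{C^2C_\theta\nu}{4h^2}.
\]
Inserting this into \eqref{split} gives a lower bound for $J^*$, and taking $X\in\mathcal Z$ gives an upper
bound. As $\theta$ is arbitrary, we find that
\begin{equation}\label{Jstar}
J^*=\phi_\infty|\mathcal K|+c_1\nu+\frac1h\Bigl(\min_{\mathcal Z}H+c_2\nu+o(1)\nu\Bigr),
\end{equation}
where $o(1)\to0$ as $h\to\infty$, uniformly over all graphs, for fixed $\alpha$.

\medskip\noindent\emph{Step 5: The maximum cut.}
The function $\sum_{uv}t_ut_v$ is affine in each variable. Its minimum over $[-w,w]^\nu$ is therefore attained
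at a vertex of the cube, and it equals $w^2(3\nu/2-2\,\mathrm{mc})$. Both values $\xi_0\pm w$ occur on
$\mathcal N$, where $\chi=0$. Hence $\min_{\mathcal Z}H\le\alpha^4w^2(3\nu/4-\mathrm{mc})$.

For the reverse bound, let $\theta>0$. We have $\chi\ge0$ on $\mathcal M$. By compactness, there is a
$\chi_\theta>0$ such that $\chi(Y)\ge\chi_\theta$ for all $Y\in\mathcal M$ with $|\xi(Y)-\xi_0|\ge w+\theta$.
Suppose that $\bar X$ has $\nu'$ patches of this kind. Projecting all $\xi_u-\xi_0$ onto $[-w,w]$ changes the
sum over the edges in $H$ by at most $C(\theta\nu+\nu')$. If $C\alpha^4\le\chi_\theta$, then the first sum in
$H$ absorbs the term with $\nu'$, and
\[
\min_{\mathcal Z}H\ge\alpha^4w^2(3\nu/4-\mathrm{mc})-C\alpha^4\theta\nu .
\]
Choose $\theta$, then $\alpha$, and then $h$. By \eqref{Jstar}, this can be done so that
\[
\Bigl|J^*-\phi_\infty|\mathcal K|-c_3\nu+\frac{\alpha^4w^2}{h}\,\mathrm{mc}\Bigr|
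\le\frac{\alpha^4w^2}{h}\cdot\frac{\varepsilon_0\nu}{2}
\]
for all cubic graphs. In particular, $J^*=O(\nu)$.

The finitely many real constants of the construction do not depend on the graph, and we replace them by fixed
rational approximations. This changes $O(\nu)$ entries of $B$. By Lemma~\ref{pixel}, it changes $J^*$ by an
arbitrarily small multiple of $\nu$. The image $B$ and the number $|\mathcal K|$ can then be computed in
polynomial time. For a sufficiently small fixed $\varepsilon>0$, any image with $J(U)\le(1+\varepsilon)J^*$
determines $\mathrm{mc}$ up to the error $\varepsilon_0\nu$. \qed

\end{document}
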